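# The Extension Problem for T-monotone Operators on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Minty's theorem, every monotone operator has a maximal monotone extension. We ask when a T-monotone operator has a maximal monotone extension that is still T-monotone, and we determine the closed convex sets $K\subseteq\mathbf R^n$ over which every continuous T-monotone operator has one. They are the sublattices and the sets that lie in an affine sublattice of dimension at most two. Over every other closed convex set we construct a smooth, strongly T-monotone operator whose values at three points already exclude such an extension. For $n\ge3$ and closed convex $K$ with nonempty interior, we also prove that all convex submodular functions on $K$ have convex submodular extensions to $\mathbf R^n$, with the value $+\infty$ allowed, if and only if $K$ is a sublattice.

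**Keywords:** T-monotone operator; Minty's theorem; sublattice; complementarity problem; submodular function

**Classification:** AMS(2000) 47H05; 47H07; 90C33

## 1 Introduction

T-monotone operators, which go back to Brezis and Stampacchia [1], are a standard source of comparison principles for obstacle and complementarity problems. Li and Yang [2] used them to carry the primal-dual active set method of [3] over to nonlinear problems. They define T-monotonicity over an arbitrary set $K$, their convergence theorem concerns operators on all of $\mathbf R^n$, and their test operator is T-monotone over the nonnegative orthant but has a pole outside it. This raises a question. Is an operator that is T-monotone over $K$ always a piece of a T-monotone operator on the whole space?

For monotone operators, extensions exist for every $K$, by the theorems of Minty [4] and of Debrunner and Flor [5]. They can also be made to respect a group of isometries [6]. Order is harder to preserve. Ok [7] studied order-preserving Lipschitz extensions of real functions, and Gargiulo and Ok [8] showed that Kirszbraun's theorem has no order-preserving version for arbitrary subsets in dimension two or more. Submodular functions given on part of the Boolean cube need not extend either [9]. On a closed convex set $K$, the obvious way to extend an operator is to add the normal cone. This preserves T-monotonicity exactly when the projection onto $K$ preserves order, and that is known to happen exactly for sublattices [10]. These results do not tell whether some other extension works on a ball, a simplex or a half-space, and we have not found this question in the literature.

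In this paper we answer it for continuous operators over all closed convex sets (Theorem 4.2). In the plane, a maximal monotone and T-monotone extension always exists. For sets with nonempty interior in dimension three or more, it exists for all such operators only if $K$ is a sublattice. Sets of lower dimension are classified as well, and Theorem 4.3 gives a counterpart for convex submodular functions. The sublattice case is an application of known tools. The new parts are the planar construction and the counterexamples, which violate an inequality involving three points.

## 2 Preliminaries

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and $e_i$ for the unit vectors. The componentwise maximum and minimum are $v\vee w$ and $v\wedge w$, and $v^+=v\vee0$. A *sublattice* is a set closed under $\vee$ and $\wedge$. A map is *isotone* if it preserves the componentwise order. A map $G$ on $\mathbf R^n$ is *off-diagonally antitone* if $G_i(v)\le G_i(w)$ whenever $v\ge w$ and $v_i=w_i$.

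**Definition 2.1** An operator $f:K\to\mathbf R^n$ is *T-monotone over $K$* if
$$\big(f(v)-f(w),(v-w)^+\big)\ge0,\qquad \forall\,v,w\in K. \tag{1}$$
It is *strongly* T-monotone if the left side is at least $\mu|(v-w)^+|^2$ for some $\mu>0$. A set-valued operator is T-monotone if (1) holds for all choices of its values. We call $f$ *extendable* if there is a T-monotone and maximal monotone operator $F$ on $\mathbf R^n$ with $f(u)\in F(u)$ for all $u\in K$.

Adding (1) to the same inequality with $v,w$ interchanged shows that T-monotone operators are monotone. The reflection $K\mapsto-K$, $f\mapsto-f(-\,\cdot)$ preserves all these notions and interchanges $\vee$ and $\wedge$.

**Definition 2.2** Let $K\neq\emptyset$ and $W=\operatorname{span}(K-K)$. Call an index $i$ *free* if the functional $d\mapsto d_i$ is not zero on $W$. Call two free indices equivalent if their functionals on $W$ are positive multiples of each other. The number of equivalence classes is the *lattice dimension* $\ell=\ell(K)$.

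For the $k$-th class there is a unit vector $p^k\ge0$, supported exactly on that class, such that the part of every $d\in W$ on the class is a multiple of $p^k$. Put $Es=\sum_ks_kp^k$ for $s\in\mathbf R^\ell$. Then
$$E^TE=I,\qquad (Es)^+=E(s^+),\qquad W\subseteq E\mathbf R^\ell. \tag{2}$$

Every linear sublattice containing $W$ contains $E\mathbf R^\ell$. Indeed, for $k\ne l$ there is $d\in W$ that is positive on class $k$ and nonpositive on class $l$. The minimum of the vectors $d^+$ over all $l\neq k$ is a positive multiple of $p^k$. (For $\ell\le1$ the claim is clear.) Thus $\ell(K)$ is the dimension of the smallest affine sublattice containing $K$. In particular, $\ell(K)=n$ if $K$ has nonempty interior.

We use the following standard facts [4, 11, 12], where $\mathcal N_K$ denotes the normal cone operator of $K$.

**(M1)** A monotone operator $F$ is maximal if and only if $I+F$ is onto. In that case, for $\lambda>0$, the resolvent $J_\lambda=(I+\lambda F)^{-1}$ is a nonexpansive map on $\mathbf R^n$. The map $F_\lambda=(I-J_\lambda)/\lambda$ is monotone, and $F_\lambda(u+\lambda y)=y$ for $y\in F(u)$.

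**(M2)** If $f$ is continuous and monotone on a nonempty closed convex set $K$, then $f+\mathcal N_K$ is maximal monotone. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.

**(M3)** A maximal monotone operator with bounded domain is onto. A monotone map defined on all of $\mathbf R^n$ is locally bounded.

The next two lemmas are well known in substance; see [13] for the link with resolvents.

**Lemma 2.1** Let $\mu\geq 0$ and $G:\mathbf R^n\to\mathbf R^n$. Each of the following conditions implies $(G(v)-G(w),(v-w)^+)\ge\mu|(v-w)^+|^2$ for all $v,w\in K$.

(i) $G$ is off-diagonally antitone and $G-\mu I$ is monotone on $\mathbf R^n$.

(ii) $K$ is convex, $G$ is continuously differentiable, and at each $u\in K$ the Jacobian $DG(u)$ has nonpositive off-diagonal entries and satisfies $(DG(u)h,h)\ge\mu|h|^2$ for all $h$.

**Proof** Write $v-w=p-q$ with $p=(v-w)^+$ and $q=(w-v)^+$. In case (i), $G_i(v)\ge G_i(w+p)$ whenever $p_i>0$. Hence $(G(v)-G(w),p)\ge(G(w+p)-G(w),p)\ge\mu|p|^2$. In case (ii), $(DG(u)q,p)\le0$ because $p$ and $q$ have disjoint supports. So $(DG(u)(v-w),p)\ge\mu|p|^2$, and we integrate along the segment from $w$ to $v$. ∎

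**Lemma 2.2** A maximal monotone operator $F$ is T-monotone if and only if all its resolvents are isotone. In that case each $F_\lambda$ is off-diagonally antitone and T-monotone.

**Proof** Let $F$ be T-monotone, $x\le x'$ and $p=(J_\lambda x-J_\lambda x')^+$. Then $|p|^2\le(x-x',p)\le0$, so $J_\lambda$ is isotone.

If $J_\lambda$ is isotone, then $F_\lambda$ is off-diagonally antitone, and hence T-monotone by Lemma 2.1. For $y\in F(u)$ and $y'\in F(u')$ this gives $(y-y',(u+\lambda y-u'-\lambda y')^+)\ge0$. Let $\lambda\to0$. ∎

Thus $f$ is extendable exactly when some maximal monotone extension obeys the comparison principle for all the equations $u+\lambda F(u)\ni x$. The following lemma relates this notion to single-valued extensions.

**Lemma 2.3** (i) A bounded extendable operator is the restriction of a T-monotone map $\mathbf R^n\to\mathbf R^n$.

(ii) Every T-monotone map $G:\mathbf R^n\to\mathbf R^n$ is extendable.

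**Proof** (i) Let $F$ extend $f$ as in Definition 2.1, and let $Q$ be a closed cube containing $f(K)$ in its interior. By (M2) and (M3), $H=(F^{-1}+\mathcal N_Q)^{-1}$ has nonempty values everywhere, and $f(u)\in H(u)$ on $K$.

If $y\in H(x)$, then $x=u+s$ with $y\in F(u)$ and $s\in\mathcal N_Q(y)$. For two such pairs, $(y_i-y_i')(s_i-s_i')\ge0$ for each $i$. Therefore
$$(y_i-y_i')(x_i-x_i')^+\ge(y_i-y_i')(u_i-u_i')^+ .$$
Summing over $i$ shows that $H$ is T-monotone. Take any selection of $H$ that equals $f$ on $K$.

(ii) Let $F$ be a maximal monotone extension of $G$. Let $C(u)$ be the convex hull of all limits of $G(u^k)$ with $u^k\to u$; it is compact by (M3). If $y\in F(u)$, then $(G(u+th)-y,h)\ge0$ for all $h$ and all $t>0$. Letting $t\to0$, we see that no hyperplane strictly separates $y$ from $C(u)$. Hence $F(u)\subseteq C(u)$. Inequality (1) passes to limits and to convex combinations of values, so $F$ is T-monotone. ∎

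## 3 Construction of extensions

In the plane, the missing corners of a convex set can be filled in by an operator with separated variables.

**Lemma 3.1** Let $K\subset\mathbf R^2$ be nonempty, compact and convex, and put $K^\vee=\{a\vee b:a,b\in K\}$. Then $K^\vee$ is compact, convex and closed under $\vee$. Every continuous T-monotone operator $f$ over $K$ has a continuous T-monotone extension to $K^\vee$.

**Proof** A point $x$ belongs to $K^\vee$ exactly when there are $a,b\in K$ with $a,b\le x$, $a_1=x_1$ and $b_2=x_2$. This description gives the three properties of $K^\vee$.

Let $\Gamma$ be the set of maximal elements of $K$. We first show that $\Gamma$ is closed. Let $a^k\in\Gamma$ tend to $a$. No point of $K$ exceeds $a$ strictly in both coordinates, since it would also exceed $a^k$ for large $k$. Suppose that $g\in K$ has $g_1>a_1$ and $g_2=a_2$. For large $k$, the maximality of $a^k$ forces $a^k_2>a_2$. Then $(a^k+g)/2$ exceeds $a$ strictly in both coordinates for large $k$, a contradiction. The case $g_1=a_1$, $g_2>a_2$ is symmetric. So $a\in\Gamma$.

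Put $U=\{a\vee b:a,b\in\Gamma\}$. This set is compact, and $K\cap U=\Gamma$. We claim that $K^\vee=K\cup U$. Let $x=a\vee b\notin K$, where $a=x-\alpha e_2$ and $b=x-\beta e_1$ lie in $K$ and $\alpha,\beta>0$. No $g\in K$ satisfies $g\ge x$, for otherwise the identity
$$(g-x)+\frac{g_2-x_2}{\alpha}(a-x)+\frac{g_1-x_1}{\beta}(b-x)=0$$
would put $x$ in $K$. We may therefore take $a$ to be the highest point of $K$ on the vertical line through $x$, and $b$ the rightmost point of $K$ on the horizontal line through $x$.

If $g\in K$, $g\ge a$ and $g\ne a$, then $g_1>a_1$. The segment from $b$ to $g$ then crosses the vertical line strictly above $a$, which is impossible. So $a\in\Gamma$, and likewise $b\in\Gamma$. This proves the claim.

The difference of two distinct points of $\Gamma$ has one positive and one negative entry. Hence each coordinate maps the compact set $\Gamma$ homeomorphically onto its image. So the formulas
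$$h_1(a_1)=f_1(a),\qquad h_2(a_2)=f_2(a),\qquad a\in\Gamma,$$
define continuous functions, and (1) says that they are nondecreasing. Define $f(x)=(h_1(x_1),h_2(x_2))$ on $U$. This operator is T-monotone over $U$ and agrees with the given one on $\Gamma$. The combined operator is therefore continuous on $K^\vee$.

Finally, let $v\in K$ and $w\in U$. The segment between them is covered by the closed sets $K$ and $U$, so it contains a point $x$ of both. The vectors $v-x$ and $x-w$ are nonnegative multiples of $v-w$. Hence both $f(v)-f(x)$ and $f(x)-f(w)$ have nonnegative inner product with $(v-w)^+$, and (1) follows. The same argument applies with $v$ and $w$ interchanged. ∎

**Theorem 3.1** Let $K\subseteq\mathbf R^n$ be nonempty, closed and convex. If $K$ is a sublattice or $\ell(K)\le2$, then every continuous T-monotone operator $f$ over $K$ is extendable.

**Proof** Firstly, let $K$ be a sublattice. For $\xi\in\mathcal N_K(v)$ and $\xi'\in\mathcal N_K(w)$ we have $(\xi,v\wedge w-v)\le0$ and $(\xi',v\vee w-w)\le0$. That is,
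$$(\xi,(v-w)^+)\ge0\ge(\xi',(v-w)^+).$$
So $\mathcal N_K$ is T-monotone, and $f+\mathcal N_K$ is the required extension by (M2).

Next, let $n=2$ and let $K$ be compact. Extend $f$ to $K^\vee$ by Lemma 3.1, and then to $\hat K=\{a\wedge b:a,b\in K^\vee\}$ by the reflected lemma. The set $\hat K$ is compact, convex and closed under $\wedge$. By distributivity, the maximum of two of its points is a minimum of four points of $K^\vee$. So $\hat K$ is a sublattice, and the first case applies.

Now let $n=2$ and let $K$ be unbounded. Fix $o\in K$. Let $F^k$ be an extension of the restriction of $f$ to $K\cap\{|u-o|\le k\}$, and put $J^k=(I+F^k)^{-1}$. These maps are nonexpansive and send $o+f(o)$ to $o$. Hence a subsequence converges locally uniformly to a map $J$. The inequality
$$\big(x-J^kx-x'+J^kx',\,(J^kx-J^kx')^+\big)\ge0$$
passes to the limit. So the operator $F$ with graph $\{(Jx,x-Jx):x\in\mathbf R^2\}$ is T-monotone, and $I+F$ is onto. It extends $f$, because $J(u+f(u))=u$ for $u\in K$.

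Finally, let $n$ be arbitrary. If $\ell(K)\le1$, then $K$ is totally ordered and hence a sublattice. If $\ell(K)=2$, write $K=o+EK'$ with $K'\subseteq\mathbf R^2$ closed and convex. By (2), the operator $s\mapsto E^Tf(o+Es)$ is T-monotone over $K'$. Let $F'$ be an extension of it, and set
$$F(o+Es)=\{y:E^Ty\in F'(s)\},$$
with empty values off $o+E\mathbf R^2$. Then $F$ is T-monotone and extends $f$. Given $x$, solve $s+F'(s)\ni E^T(x-o)$. Then $x-(o+Es)\in F(o+Es)$, so $I+F$ is onto. ∎

For use in algorithms one wants a continuous extension. On sublattices, Robinson's normal map [14] provides one. Its monotonicity was studied in [15], and we check that it also preserves T-monotonicity.

**Theorem 3.2** Let $K$ be a closed convex sublattice with nonempty interior, and let $P$ be the projection onto $K$. Let $f$ be T-monotone over $K$, Lipschitz with constant $L$, and strongly monotone with constant $\mu>0$. Put $c=L^2/\mu$. Then
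$$G(u)=f(Pu)+c\,(u-Pu) \tag{3}$$
equals $f$ on $K$, is Lipschitz with constant $\sqrt2\,c$, and is strongly T-monotone over $\mathbf R^n$ with constant $\mu/2$.

**Proof** Note that $c\ge L\ge\mu$. We first show that $cI-f$ is isotone on $K$. Let $w\le v$, suppose that the box with corners $w,v$ lies in the interior of $K$, and put $w'=w+(v_i-w_i)e_i$. Applying (1) to $w'+se_i$ and $v$, and letting $s\downarrow0$, gives $f_i(v)\le f_i(w')$. Hence $f_i(v)-f_i(w)\le L(v_i-w_i)$. Subdividing the segment gives this inequality for all $w\le v$ in the interior. Moving both points towards an interior point and using continuity gives it on $K$.

The map $P=(I+\mathcal N_K)^{-1}$ is isotone by Lemma 2.2 and the first part of the preceding proof. So $cI-G=(cI-f)\circ P$ is isotone, and $G$ is off-diagonally antitone.

For $v,w\in\mathbf R^n$ put $d=Pv-Pw$ and $r=v-w-d$. Then $(d,r)\ge0$, and
$$(G(v)-G(w),v-w)\ge\mu|d|^2-L|d||r|+c|r|^2+c(d,r)\ge\frac\mu2|d|^2+\frac c2|r|^2+c(d,r)\ge\frac\mu2|v-w|^2 .$$
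Lemma 2.1(i) now gives strong T-monotonicity. Also $|G(v)-G(w)|\le L|d|+c|r|\le\sqrt2\,c\,|v-w|$. ∎

**Remark 3.1** The interior is needed here. The operator $f(u)=(u_1,u_1)$ over $K=\mathbf R\times\{0\}$ satisfies the other hypotheses. But $f_2$ increases with $u_1$, whereas a continuous T-monotone map on $\mathbf R^2$ is off-diagonally antitone by the first step of the proof. The same example shows that Lemma 2.1 of [2] requires a hypothesis on $K$.

## 4 The three-point obstruction

An extendable operator satisfies an inequality that does not in general follow from (1).

**Lemma 4.1** Let $f$ be extendable, let $a,b,v\in K$, and put $z=a\vee b$. Define
$$g_i=\begin{cases}f_i(a),&a_i>b_i,\\ f_i(b),&a_i<b_i,\\ \max\{f_i(a),f_i(b)\},&a_i=b_i.\end{cases}$$
Then
$$\big(g-f(v),\,(z-v)^+\big)\ge0. \tag{4}$$

**Proof** Let $F$ be an extension. For $u\in\{a,b,v\}$ put $u^\lambda=u+\lambda f(u)$, so that $F_\lambda(u^\lambda)=f(u)$. Put $z^\lambda=a^\lambda\vee b^\lambda$. By Lemma 2.2, the $i$-th entry of $F_\lambda(z^\lambda)$ is at most $f_i(a)$ if $z_i^\lambda=a_i^\lambda$, and at most $f_i(b)$ if $z_i^\lambda=b_i^\lambda$. Thus $F_\lambda(z^\lambda)\le g$ for small $\lambda$. Since $F_\lambda$ is T-monotone,
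$$0\le\big(F_\lambda(z^\lambda)-f(v),(z^\lambda-v^\lambda)^+\big)\le\big(g-f(v),(z^\lambda-v^\lambda)^+\big).$$
Let $\lambda\to0$. ∎

To violate (4), we need $a\vee b\notin K$ and a coordinate that $a$ and $b$ share. This is where the third dimension enters. The description of convex sublattices by inequalities in two variables, which lies behind the second half of the next proof, is classical [16].

**Lemma 4.2** Let $K$ be closed and convex, not a sublattice, and let $\ell(K)\ge3$. After replacing $K$ by $-K$ if necessary, there are points $a,b$ in the relative interior of $K$ and a free index $j$ such that
$$a\vee b\notin K,\qquad a_j=b_j .$$
If $K$ has nonempty interior, we can also arrange that $a$ and $b$ differ in exactly two coordinates and that $a\wedge b\in K$.

**Proof** Note that $\dim W\ge2$, since $\dim W\le1$ implies $\ell(K)\le2$.

Suppose first that $W$ is not a sublattice, and take $d\in W$ with $d^+\notin W$. We claim that $d$ can be chosen with $d_j=0$ for some free $j$. If the given $d$ has no such zero, consider
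$$C=\{h\in W:h_id_i\ge0\ \text{for all}\ i\}.$$
This is a closed convex cone with $C\cap(-C)=\{0\}$, it contains $d$ in its interior relative to $W$, and $h\mapsto h^+$ is linear on it. Since $W\setminus\{0\}$ is connected, some $h\in W$ lies in neither $C$ nor $-C$. The line $d+\mathbf Rh$ leaves $C$ in both directions, so $d$ is a convex combination of two relative boundary points of $C$. One of them has its positive part outside $W$, and it vanishes at a free index. This proves the claim.

Now take $b$ in the relative interior of $K$ and $a=b+sd$ with small $s>0$. Then $a_j=b_j$ and $a\vee b-b=sd^+\notin W$, so $a\vee b\notin K$.

Suppose next that $W$ is a sublattice, as it is when $K$ has nonempty interior. Then $W=E\mathbf R^\ell$. By (2), we may regard $K$ as a set with nonempty interior in $\mathbf R^\ell$. Such a set is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [17, Theorem 18.8].

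A half-space is a sublattice if its normal has at most one positive and at most one negative entry. Hence there is a boundary point $x$ with a unique outer normal direction $\nu$ that has two nonzero entries of the same sign. After a reflection and a relabelling, $\nu_1,\nu_2>0$.

If $(\nu,h)<0$, then $x+sh$ is an interior point for all small $s>0$. Otherwise the ray $x+\mathbf R_+h$ could be separated from the interior of $K$, which would give a second supporting hyperplane at $x$. So for small $s>0$ the points
$$a=x+s\Big(\frac{e_1}{\nu_1}-\frac{2e_2}{\nu_2}\Big),\qquad b=x+s\Big(\frac{e_2}{\nu_2}-\frac{2e_1}{\nu_1}\Big)$$
and $a\wedge b$ are interior points. On the other hand $(\nu,a\vee b-x)=2s>0$, so $a\vee b\notin K$. Take for $j$ any index of the third class. ∎

**Lemma 4.3** Let $\iota\in\mathbf R^n$ be nonzero, and let $A,B$ be matrices with
$$(Ah,h)\ge\operatorname{dist}(h,\mathbf R\iota)^2\ \text{ for all }h,\qquad (B\iota,\iota)\ge0,\qquad \|B\|\le M.$$
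Put $C=M^2+1$. Then $\big((A+\varepsilon B+C\varepsilon^2I)h,h\big)\ge\varepsilon^2|h|^2$ for all $h$ and all $\varepsilon>0$.

**Proof** Write $h=h'+h''$ with $h'\in\mathbf R\iota$ and $h''\perp\iota$. Then
$$(Bh,h)\ge(Bh',h'')+(Bh'',h)\ge-2M|h||h''| .$$
It remains to note that $|h''|^2-2\varepsilon M|h||h''|\ge-\varepsilon^2M^2|h|^2$. ∎

We now build the counterexample. It starts from a triangular matrix for which (4) is an equality and whose quadratic form vanishes only in the direction from $v$ to $z$. A small perturbation then destroys monotonicity in that direction, but only inside a box around $z$ that misses $K$.

Fix a nondecreasing $C^\infty$ function $\rho$ with $\rho=0$ on $(-\infty,\frac12]$ and $\rho=1$ on $[1,\infty)$. For $0<\eta<1$ put
$$\chi(s)=\rho(s/\eta)+\rho(-s/\eta),\qquad\theta(s)=1-\rho(-s/\eta).$$
Both functions take values in $[0,1]$. We have $\chi(0)=0$ and $\chi(s)=1$ for $|s|\ge\eta$. Also $\theta(-1)=0$, $\theta(0)=1$, $\theta'\ge0$, and $\theta'(s)=0$ for $|s|>\eta$.

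**Theorem 4.1** Let $K$ be closed and convex, not a sublattice, and let $\ell(K)\ge3$. Then there is a globally Lipschitz $C^\infty$ map $f:\mathbf R^n\to\mathbf R^n$ that is strongly T-monotone over $K$ and whose restriction to some three points of $K$ is not extendable.

**Proof** Firstly, we choose the points. By reflection we may assume that Lemma 4.2 applies to $K$ itself. Take $a,b,j$ from it and put $z=a\vee b$. Choose $r>0$ such that $K$ misses the cube $\{u:\max_i|u_i-z_i|\le r\}$, and choose $d\in W$ with $d_j>0$. For small $t>0$, the point $v=\frac12(a+b)-td$ lies in $K$ and satisfies:

- $v_j<z_j$;
- $v_i<z_i$ whenever $a_i\ne b_i$;
- $v_i\le z_i+r/2$ for all $i$.

Let $S=\{i:v_i<z_i\}$, let $O$ be its complement, and put $S'=S\setminus\{j\}$ and $m=|S'|$.

For positive $\sigma_i$, the substitution $u_i\mapsto(u_i-z_i)/\sigma_i$, $f_i\mapsto\sigma_if_i$ leaves the left sides of (1) and (4) unchanged. Take $\sigma_i=z_i-v_i$ on $S$ and $\sigma_i=r$ on $O$. We may thus assume that
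$$z=0,\qquad v_i=-1\ \ (i\in S),\qquad 0\le v_i\le\tfrac12\ \ (i\in O),\qquad a_i=b_i=0\ \ (i\in O\cup\{j\}).$$
Moreover, for some $\eta\in(0,1)$, the set $K$ misses the box
$$Z=\{u:\ |u_i|\le2\eta\ \ (i\in S),\quad |u_i|\le1\ \ (i\in O)\}.$$

Next we define the operator. Let
$$(Au)_i=u_i-2u_j\ \ (i\in S'),\qquad(Au)_j=mu_j,\qquad(Au)_i=u_i\ \ (i\in O),$$
and
$$\begin{aligned}
q_i(u)&=\theta(u_j)\,\chi(u_i-u_j),&&i\in S',\\
q_j(u)&=-\theta(u_j)+\sum_{k\in O}\big[\theta(u_j)\rho(-u_k)-(1-\theta(u_j))\rho(u_k)\big],\\
q_i(u)&=0,&&i\in O.
\end{aligned}$$
The number $M=\sup_u\|Dq(u)\|$ is finite. With $C=M^2+1$, set
$$f(u)=Au+\varepsilon q(u)+C\varepsilon^2u, \tag{5}$$
where $\varepsilon>0$ satisfies $\varepsilon M\le2$ and $(m+1)C\varepsilon<1$.

We check that $f$ is strongly T-monotone over $K$. The only off-diagonal entries of $Df$ that can be nonzero are
$$\partial_jf_i=-2+\varepsilon\,\partial_jq_i\quad(i\in S'),\qquad \partial_kf_j=-\varepsilon\big[\theta(u_j)\rho'(-u_k)+(1-\theta(u_j))\rho'(u_k)\big]\quad(k\in O).$$
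All of them are nonpositive. Let $\iota$ be the indicator vector of $S$. Then
$$(Ah,h)=\sum_{i\in S'}(h_i-h_j)^2+\sum_{k\in O}h_k^2=|h-h_j\iota|^2\ge\operatorname{dist}(h,\mathbf R\iota)^2 .$$
The quantities $u_i-u_j$ for $i\in S'$ and $u_k$ for $k\in O$ are constant in the direction $\iota$. Hence
$$(Dq(u)\iota,\iota)=\theta'(u_j)\Big[\sum_{i\in S'}\chi(u_i-u_j)+\sum_{k\in O}\big(\rho(u_k)+\rho(-u_k)\big)-1\Big].$$
If this is negative, then $|u_j|\le\eta$, $|u_i-u_j|<\eta$ for $i\in S'$, and $|u_k|<1$ for $k\in O$. That is, $u\in Z$. So the expression is nonnegative on $K$, and Lemmas 4.3 and 2.1(ii) give strong T-monotonicity over $K$.

Finally, we evaluate (4). Let $i\in S$, and let $w\in\{a,b\}$ satisfy $w_i=z_i=0$. The point $w$ also vanishes on $O\cup\{j\}$. So (5) gives $f_i(w)=0$ if $i\in S'$, and $f_j(w)=-\varepsilon$. Thus $g_i=0$ on $S'$ and $g_j=-\varepsilon$. At the point $v$ we have $q(v)=0$, and therefore
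$$f_i(v)=1-C\varepsilon^2\quad(i\in S'),\qquad f_j(v)=-m-C\varepsilon^2 .$$
Since $(z-v)^+=\iota$,
$$\big(g-f(v),(z-v)^+\big)=m(C\varepsilon^2-1)+(m+C\varepsilon^2-\varepsilon)=(m+1)C\varepsilon^2-\varepsilon<0 .$$
By Lemma 4.1, the restriction of $f$ to $\{a,b,v\}$ is not extendable. ∎

We can now state the classification.

**Theorem 4.2** For a nonempty closed convex set $K\subseteq\mathbf R^n$, the following are equivalent.

(i) Every continuous T-monotone operator over $K$ is extendable.

(ii) $K$ is a sublattice or $\ell(K)\le2$.

If $K$ is compact, they are also equivalent to the following.

(iii) Every continuous T-monotone operator over $K$ is the restriction of a T-monotone map $\mathbf R^n\to\mathbf R^n$, not required to be continuous.

In particular, if $K$ has nonempty interior, then (i) holds if and only if $n\le2$ or $K$ is a sublattice.

**Proof** Theorems 3.1 and 4.1 give the equivalence of (i) and (ii). A continuous operator over a compact set is bounded, so Lemma 2.3 gives the equivalence of (i) and (iii). ∎

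**Remark 4.1** Three is the least possible number of points in Theorem 4.1. A T-monotone operator on two points extends affinely to a T-monotone operator over the segment between them, and a segment has lattice dimension at most two. Also, the violation of (4) is strict. So it persists when the three values are slightly perturbed.

The gradient of a smooth convex submodular function on $\mathbf R^n$ is T-monotone, by Lemma 2.1(ii). The operator (5) is not a gradient, but the method adapts to functions. We call $\Phi$ *submodular on $K$* if
$$\Phi(u\vee w)+\Phi(u\wedge w)\le\Phi(u)+\Phi(w)$$
whenever all four points lie in $K$. Part (i) below is standard [18] and is included for comparison.

**Theorem 4.3** Let $n\ge3$, and let $K\subseteq\mathbf R^n$ be closed and convex with nonempty interior.

(i) If $K$ is a sublattice, every convex submodular function $\Phi:K\to\mathbf R$ has a convex submodular extension $\Psi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$. If $\Phi$ is Lipschitz, $\Psi$ can be taken finite.

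(ii) If $K$ is not a sublattice, there is a $C^\infty$ function that is strongly convex and submodular on $K$ and whose restriction to $K$ has no such extension.

**Proof** (i) Extend $\Phi$ by $+\infty$. If $\Phi$ has Lipschitz constant $L$ for the norm $\|\cdot\|_1$, take instead $\Psi(u)=\inf_{w\in K}\{\Phi(w)+L\|u-w\|_1\}$. This function is finite and convex, and it equals $\Phi$ on $K$. It is submodular because $K$ is a sublattice and
$$\|u\vee u'-w\vee w'\|_1+\|u\wedge u'-w\wedge w'\|_1\le\|u-w\|_1+\|u'-w'\|_1 .$$

(ii) After a reflection and a relabelling, Lemma 4.2 gives interior points $a,b$ that differ only in coordinates $1$ and $2$, with $a\wedge b\in K$ and $z=a\vee b\notin K$. Let $\iota=(1,\dots,1)$. For small $t>0$, the point $v=\frac12(a+b)-t\iota$ is an interior point, and $v_i<z_i$ for all $i$. After a translation and a positive diagonal scaling, we have $z=0$ and $v=-\iota$. For some $\eta\in(0,1)$, the set $K$ misses the cube $\{\max_i|u_i|\le2\eta\}$.

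Choose $C^\infty$ functions $\Theta$ and $\Xi$ of one variable as follows.

- $\Theta$ is supported in $[-\eta,2\eta]$, is convex on $(-\infty,\eta]$, and has $\Theta(0)>0$.
- $\Xi$ is convex and vanishes on $(-\infty,0]$. Its second derivative is bounded and satisfies $\Xi''\ge n|\Theta''|$ on $[\eta,2\eta]$.

Put
$$X(u)=\sum_{i\ne3}\chi(u_i-u_3)-1,\qquad Q(u)=\Theta(u_3)X(u)+\Xi(u_3).$$
The norm of the Hessian of $Q$ is bounded by some $M$, and
$$(D^2Q(u)\iota,\iota)=\Theta''(u_3)X(u)+\Xi''(u_3).$$
This is nonnegative on $K$. For $|u_3|\le\eta$ we have $\Theta''\ge0$, and $X(u)<0$ would put $u$ in the excluded cube. For $\eta\le u_3\le2\eta$ we use $|X|\le n$. For all other $u_3$ we have $\Theta''=0$.

With $C=M^2+1$, define
$$\Phi(u)=\frac12\sum_{i\ne3}(u_i-u_3)^2+\varepsilon Q(u)+\frac{C\varepsilon^2}2|u|^2,$$
where $\varepsilon>0$ satisfies $\varepsilon M\le1$ and $nC\varepsilon<2\Theta(0)$. By Lemma 4.3, $\Phi$ is strongly convex on $K$. Its mixed derivatives are $\partial_i\partial_3\Phi=-1+\varepsilon\,\partial_i\partial_3Q\le0$ for $i\neq3$, and all other mixed derivatives vanish identically. Integrating over the parallelogram with vertices $u\wedge w$, $u$, $u\vee w$, $w$ shows that $\Phi$ is submodular.

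Suppose that $\Psi$ is a convex submodular function on $\mathbf R^n$ that equals $\Phi$ on $K$. Put
$$\varphi(s)=\Phi(s\iota)=\varepsilon\big(\Xi(s)-\Theta(s)\big)+\tfrac12nC\varepsilon^2s^2 .$$
Since $\partial_1\partial_2\Phi=0$ on $\mathbf R^n$, the submodularity of $\Psi$ gives
$$\Psi(0)\le\Phi(a)+\Phi(b)-\Phi(a\wedge b)=\Phi(0)=-\varepsilon\,\Theta(0).$$
Since $-\iota$ is an interior point of $K$, the convexity of $\Psi$ gives
$$\Psi(0)\ge\varphi(-1)+\varphi'(-1)=-\tfrac12nC\varepsilon^2 .$$
These two bounds contradict the choice of $\varepsilon$. ∎

## 5 Examples

**Example 5.1** The test operator of [2] has the form $f_i(u)=(Au)_i+u_i/(1+u_i)+q_i$, where $A$ is the five-point discretization of $-\Delta$ and $q$ is a fixed vector. Over $K=\{u\ge0\}$ it is Lipschitz, strongly monotone and T-monotone, but it is undefined where some $u_i=-1$. Theorem 3.2 replaces it by
$$G(u)=f(u^+)+c\min\{u,0\},$$
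which is Lipschitz and strongly T-monotone over $\mathbf R^n$. The complementarity problems for $f$ and $G$ have the same solution. Every reduced system of the active set method for $G$ is uniquely solvable, whatever the initial active set.

**Example 5.2** Table 1 applies Theorem 4.2 to some common domains.

Table 1: Is every continuous T-monotone operator over $K$ extendable?

| $K$ | $n=2$ | $n\ge3$ |
|---|---|---|
| box or orthant | yes | yes |
| nonempty set given by constraints $u_i-u_j\le c_{ij}$ | yes | yes |
| segment | yes | yes |
| Euclidean ball | yes | no |
| half-space $\{\sum_iu_i\le1\}$ | yes | no |
| simplex $\{u\ge0,\ \sum_iu_i=1\}$ | yes | no |
| cylinder $\{u_1+u_2\le1\}$ | yes | no |

The last row shows that adding a single unconstrained variable to a half-plane destroys the extension property.

**Example 5.3** Convexity cannot be dropped from Theorem 3.1, even for a sublattice of the plane. Let $K=\{(0,0),(1,2),(3,3)\}$ and $Ru=(u_2,-u_1)$. The set $K$ is totally ordered and $R$ is skew, so $R$ is T-monotone over $K$.

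Let $F$ be any maximal monotone extension of $R|_K$, and let $x=(\frac43,\frac53)$ be the centroid of $K$. Choose $u$ and $y\in F(u)$ with $u+y=x+Rx$. For each $p\in K$,
$$0\le(y-Rp,u-p)=(y-Ru,u-p).$$
Averaging over $p$ gives $0\le((I+R)(x-u),u-x)=-|u-x|^2$. Hence $u=x$ and $Rx\in F(x)$. For $p=(1,2)$, however,
$$\big(Rx-Rp,(x-p)^+\big)=-\tfrac19<0,$$
so $F$ is not T-monotone.

The same argument works in $\mathbf R^n$ after padding with zeros. By Zorn's lemma, for every $n\ge2$ there are thus operators that are maximal among T-monotone operators but are not maximal monotone. We do not classify the nonconvex domains with the extension property.
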